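\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rems}[lemma]{Remarks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\tanset}{\mho}
\DeclareMathOperator{\Arc}{Arc}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\title{Tangency Arcs \& Set Stabilizers}
\author{Claude}
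\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A tangency arc leaving a symmetric critical point keeps part of the symmetry. We prove that, for every finite group, the part kept is generically the stabilizer of a subset. For a permutation group of degree $n$, the arcs inject equivariantly into the subsets of $\{1,\dots,n\}$, and the resulting bound $2^n$ is attained precisely by the $2$-homogeneous groups. For a general representation, the subset can be found in any nonzero orbit of the Hessian eigenspace tangent to the arc. In generic $p$-parameter families, nearby critical points are labelled by colorings with $p+1$ colors, and this number is sharp.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let a finite group $G$ act orthogonally on a Euclidean space $V$, and let $f$ be a smooth invariant function with a critical point $c$ fixed by $G$. Arjevani \cite{A} proposed to explore the critical points around $c$ along \emph{tangency arcs}, the curves issuing from $c$ that consist of critical points of $f$ on spheres centered at $c$. A critical point reached in this way inherits the symmetry of the arc. The method therefore depends on knowing which isotropy groups an arc can have. This has been worked out one representation at a time, by listing the invariants of low degree and solving the resulting equations.

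We ask whether a single rule limits the loss of symmetry for all groups. We show that there is such a rule, and that it can be stated without reference to the invariants. Generically, an arc breaks symmetry in the way that a choice of a subset does. The rule gives the largest possible number of generic arcs in a permutation representation. It also gives a lower bound on the number of parameters needed to lose all symmetry.

\section{Main results: arcs are labelled by subsets}

This section describes the results informally. Consequences are collected in Section~\ref{sec:apps}. Precise statements and proofs are in Sections~\ref{sec:zero} and~\ref{sec:tan}.

After a translation, $c=0$. A critical point that is not fixed by $G$ is covered by replacing $G$ with $G_c$. We write $C^\infty_G$ for the smooth invariant germs with $f(0)=0$ and $df(0)=0$, and $T^Nf$ for the Taylor polynomial of degree $N$ at $0$. The space of these Taylor polynomials is $J^N$.

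\begin{definition}[After \cite{A}]\leavevmode
\begin{enumerate}[leftmargin=*]
\item The critical set of $f$ is $\Sigma(f)$. The \emph{tangency set} $\tanset(f)$ consists of the points $x$ at which $x$ and $\nabla f(x)$ are linearly dependent. A \emph{tangency arc} is a continuous curve starting at $0$ and otherwise lying in $\tanset(f)\setminus\{0\}$.
\item A property is \emph{generic} if, for some $N$, it holds whenever $T^Nf$ lies outside a proper algebraic subset of $J^N$.
\item A subgroup $H\le G$ is \emph{admissible} if every $f$ with $T^Nf$ in some nonempty open subset of some $J^N$ has a tangency arc of isotropy~$H$.
\end{enumerate}
\end{definition}

For $(\RR^n,S_n)$, the admissible groups are the conjugates of $S_{n-j}\times S_j$ \cite{A}, in agreement with the bifurcation theory of the standard representation \cite{FR2}. The proper subgroups in this list are the maximal isotropy subgroups. That description does not extend to other groups, for which submaximal isotropy occurs generically \cite{FR0}. The list is also the list of stabilizers of subsets of $[n]=\{1,\dots,n\}$, and this description does extend.

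\begin{thm*}[Informal, permutation representations; see Theorems~\ref{thm:perm} and~\ref{thm:extremal}]
Let $G\le S_n$ be any permutation group, $n\ge3$. The tangency arcs of a generic invariant function on $\RR^n$ can be labelled equivariantly by distinct subsets of $[n]$. In particular, there are at most $2^n$ arcs, and every admissible group is the stabilizer of a subset. The number $2^n$ occurs for an open set of functions if and only if $G$ is transitive on unordered pairs.
\end{thm*}

The theorem cannot be read off from terms of any fixed degree. If $G=\ZZ_n$ with $n$ an odd prime, then $\RR^n$ is the sum of a line and $(n-1)/2$ planes. On each plane, every invariant of degree less than $n$ is radial.

In a general representation there are no coordinates to choose a subset from. Any orbit of the relevant eigenspace can take their place.

\begin{thm*}[Informal, all representations; see Theorem~\ref{thm:all}]
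Generically, every tangency arc is tangent to an irreducible Hessian eigenspace $E$. For \emph{every} nonzero orbit $\Omega\subset E$, the isotropy group of the arc is the stabilizer of a subset of $\Omega$.
\end{thm*}

The critical point $0$ of a single generic function is isolated. Other critical points approach it only as parameters vary. A subset is a coloring with two colors, and we find that each parameter adds at most one color.

\begin{thm*}[Informal, families; see Theorem~\ref{thm:fam}]
Let $V$ be a subrepresentation of a permutation representation $\RR^\Omega$. In a generic $p$-parameter family, the critical points near $0$ are labelled equivariantly by distinct $(p+1)$-colorings of $\Omega$. The isotropy groups of tangency points near $0$ are stabilizers of $(p+2)$-colorings. For $(\RR^n,S_n)$ and $p<n$, the number $p+1$ cannot be lowered.
\end{thm*}

The proofs compare $f$ with the power sums $\sum_i x_i^{k+1}$, whose critical points split into $k$-colorings under perturbation. Over $\RR$, such a comparison covers only functions close to the model, and a typical $G$-invariant function is far from every $S_n$-invariant one. Over $\CC$, we show that the jets for which the comparison fails form an algebraic \emph{cone}. Its codimension can therefore be estimated from one family through its vertex, and the power sums provide that family.

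\begin{rems}
1) The orbit structure of a complex perturbation is an invariant due to Roberts \cite{R}. Damon applied it, and related algebraic invariants, to count the branches of a given bifurcation problem by isotropy type \cite{D1,D2}. Counting complex solutions in fixed point spaces is also the method of \cite{FR1,FR2}, and it is used in \cite{A}. We use these ideas throughout. The contribution here is a bound on the orbit structure of \emph{generic} germs and families, valid for all finite groups.\\
2) The general results we know of point the other way. They guarantee arcs for maximal isotropy subgroups, and leave open which submaximal groups appear; see \cite{Ah,A26}.\\
3) Our results concern germs. Far from $c$, an arc may lose more symmetry at secondary bifurcations. We do not verify genericity for any particular loss function. Nor need every set stabilizer be admissible when $G$ has several orbits on pairs.
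\end{rems}

\section{Applications}\label{sec:apps}

\subsection{Large isotropy groups}
For $G\le S_n$, the orbit of a subset has at most $\binom{n}{\lfloor n/2\rfloor}$ elements. Every admissible $H$ therefore satisfies
\[
[G:H]\le\binom{n}{\lfloor n/2\rfloor}.
\]
If $|G|$ exceeds this number, every arc of a generic function keeps some symmetry. More precisely, let $D$ be the \emph{distinguishing number} of $G$, the least number of colors in a coloring of $[n]$ with trivial stabilizer. In a generic family with fewer than $D-1$ parameters, all critical points near $0$ have nontrivial isotropy. With fewer than $D-2$ parameters, so do all tangency points near $0$.

\subsection{Groups transitive on pairs}
A group transitive on unordered pairs is called \emph{$2$-homogeneous}. For these groups Theorem~\ref{thm:extremal} is a complete classification: the admissible groups are exactly the set stabilizers. This covers the affine and projective groups over finite fields mentioned in \cite{A}. For the group of order $168$ acting on the Fano plane, the list consists of $G$ and the stabilizers of a point, a line, a pair and a triangle. Their orders are $168,24,24,8$ and $6$.

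Seress \cite{S} proved that a primitive group of degree $n>32$ not containing $A_n$ has a subset with trivial stabilizer. Among the $2$-homogeneous groups of degree $n>32$, therefore, trivial isotropy is admissible for all but $A_n$ and $S_n$.

\subsection{Weight matrices and tensors}
Permuting the neurons of a network permutes its weights. Whatever the architecture, an admissible group for such an action is thus the symmetry group of a set of weights. For $(M(k,d),S_k\times S_d)$ it is the group of a bipartite graph. For $((\RR^d)^{\otimes m},S_d)$ it is the automorphism group of one $m$-ary relation on $[d]$, and generically there are at most $2^{d^m}$ arcs.

The freedom to choose an orbit can give more. If $S_k$ acts only on the rows of $M(k,d)$, every irreducible summand is trivial or has an orbit isomorphic to $[k]$. A generic arc then divides the neurons into at most two classes, whatever the value of $d$.

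\subsection{Equivariant bifurcation}
Theorem~\ref{thm:fam} also holds for vector fields that are not gradients. Let $V$ be a nontrivial absolutely irreducible representation and $\Omega\subset V$ a nonzero orbit. The map $v\mapsto(\langle v,\omega\rangle)_{\omega}$ embeds $V$ in $\RR^\Omega$. Hence \emph{the isotropy group of every branch of a generic steady-state bifurcation on $V$ is the stabilizer of a subset of $\Omega$}.

This is a valid weakening of the maximal isotropy subgroup conjecture of \cite{Go}, which is false in general \cite{FR0}. To see that it is a weakening, let $G_v$ be maximal among the isotropy groups of nonzero vectors. Put $S=\{\omega\in\Omega\mid\langle\omega,v\rangle>0\}$. Then $G_S$ contains $G_v$ and fixes $v_S=\sum_{\omega\in S}\omega\ne0$, so $G_S=G_v$.

For example, take $\Omega=\{\pm e_i\}\subset\RR^n$, $n\ge4$. For the Weyl group of type $B_n$, the fixed point space of any $G_S$ is $\RR v_S$. For type $D_n$ the same holds unless $v_S$ has exactly one zero coordinate, in which case $G_S\cong S_{n-1}$ fixes a plane. So the rule recovers the conjecture for $B_n$. For $D_n$, where the conjecture fails \cite{FR0}, it leaves just one submaximal type.

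\section{The orbit structure of a zero}\label{sec:zero}

\subsection{Preliminaries}
The inner product extends bilinearly to $V_\CC=V\otimes\CC$. We put $q(x)=\langle x,x\rangle$ and reserve $\|x\|$ for the Hermitian norm. The fixed point set of $H\le G$ in a $G$-set $X$ is $X^H$.

For finite $G$-sets, $X\preceq Y$ means that there is an equivariant injection $X\to Y$. Such an injection preserves stabilizers. Given a finite $G$-set $\Omega$, the $G$-set of its $k$-colorings is $[k]^\Omega$, and $2^\Omega=[2]^\Omega$ is the set of its subsets. For $x\in\CC^\Omega$, the coordinatewise $j$th power is $x^{\circ j}$. The indicator vector of $S$ is $\one_S$, and $\one=\one_\Omega$.

Let $\cO$ be the ring of holomorphic germs at $0\in\CC^m$, with maximal ideal $\fm$. The \emph{colength} of an ideal $I$ is $\dim_\CC\cO/I$. We use five standard facts.

\begin{enumerate}[label=(P\arabic*),leftmargin=*]
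\item (Burnside) A finite $G$-set $X$ is determined up to isomorphism by the numbers $|X^H|$, $H\le G$.

\item By Nakayama's lemma, $I$ has colength at most $l$ if and only if $I+\fm^{l+1}$ does. In that case $\fm^l\subseteq I$, and changing the generators by elements of $\fm^{l+1}$ does not change $I$. If the generators depend polynomially on parameters, colength at most $l$ is therefore a Zariski open condition.

\item Let $F,F'$ be holomorphic $\CC^m$-valued maps near a closed ball $\overline B\subset\CC^m$, with $\|F'-F\|<\|F\|$ on $\partial B$. Then they have the same finite number of zeros in $B$, counted with multiplicity. The multiplicity of a zero is the colength of the ideal of the components.

\item (Eagon--Northcott \cite{EN}) Let $I\subseteq\fm$ be generated by the $2\times2$ minors of a $2\times m$ matrix over $\cO$. Every component of its zero set has dimension at least $1$. If the zero set has dimension $1$, then $\cO/I$ is Cohen--Macaulay. In that case, for $h\in\fm$ vanishing on no component, $\cO/I$ is free over $\CC\{h\}$. Its rank is the colength of $I+(h)$, and this counts the points of a nearby fiber of $h$ with multiplicity.

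\item (Kergin interpolation \cite{K,MM}) Let $F$ be smooth on a convex set containing $y_0,\dots,y_M$, with repetitions allowed. The polynomial
\[
\sum_{j=0}^M\int_{\Delta_j}D^jF\Big(y_0+\sum_{i=1}^jt_i(y_i-y_0)\Big)(x-y_0,\dots,x-y_{j-1})\,dt
\]
agrees with $F$ at every $y_i$. Here $\Delta_j=\{t\in\RR^j\mid t_i\ge0,\ \sum t_i\le1\}$.
\end{enumerate}

\subsection{Equivariant perturbations}
The next lemma and definition are the analogues for maps of Roberts' invariant Morse approximations \cite{R}; see also \cite{D1}.

\begin{lemma}\label{lem:morse}
Let $F:U\to V_\CC$ be holomorphic and equivariant on an invariant open set $U\subseteq V_\CC$. There are arbitrarily small equivariant polynomial maps $h$, of degree at most $2|G|$, such that all zeros of $F+h$ are simple.
\end{lemma}
\begin{proof}
Let $T$ be the space of complex equivariant polynomial maps of degree at most $2|G|$. Fix $x\in U$. Hermite interpolation on the orbit of $x$, followed by averaging, shows that $h\mapsto h(x)$ maps $T$ onto $V_\CC^{G_x}$. It also gives $h_x\in T$ with $h_x(x)=0$ and $Dh_x(x)=I$.

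The set $U_H=\{x\in U\mid G_x=H\}$ is open in $V_\CC^H$. Therefore
\[
Z_H=\{(x,h)\in U_H\times T\mid F(x)+h(x)=0\}
\]
is an affine bundle over $U_H$ of total dimension $\dim T$. Adding a large multiple of $h_x$ shows that $\det D(F+h)(x)$ vanishes identically on no fiber. Its zero set in $Z_H$ thus has dimension less than $\dim T$, and projects to a null set in $T$. There are finitely many $H$.
\end{proof}

\begin{definition}
Let $F:(V_\CC,0)\to(V_\CC,0)$ be an equivariant holomorphic germ with an isolated zero. Choose a ball $B$ centered at $0$ whose closure contains no other zero. We let $X(F)$ be the $G$-set of zeros in $B$ of a small equivariant perturbation of $F$ having only simple zeros.
\end{definition}

Let $\mu_H(F)$ be the multiplicity at $0$ of $F:V^H_\CC\to V^H_\CC$, taken to be $1$ if $V^H=0$. A simple zero lying in $V^H_\CC$ is a simple zero of the restricted map. By (P3),
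\begin{equation}\label{eq:marks}
|X(F)^H|=\mu_H(F).
\end{equation}
By (P1), $X(F)$ does not depend on the choices made.

\begin{lemma}[Semicontinuity, notation as above]\label{lem:semi}
Let $F'$ be equivariant, holomorphic near $\overline B$, and sufficiently close to $F$ on $\overline B$. Then $F'^{-1}(0)\cap B\preceq X(F)$. If $F'(0)=0$, then also $X(F')\preceq X(F)$.
\end{lemma}
\begin{proof}
By (P3), $F'$ has finitely many zeros in $B$. Surround them by disjoint small balls of equal radius. Perturb $F'$ to an equivariant map $F''$ with simple zeros. These zeros form a copy of $X(F)$. If $F'(0)=0$, those in the ball about $0$ form a copy of $X(F')$.

Let $x$ be a zero of $F'$ and $H=G_x$. By (P3) applied in $V_\CC^H$, the ball about $x$ contains a zero $x''\in V_\CC^H$ of $F''$. A group element fixing $x''$ preserves this ball and so fixes $x$. Hence $G_{x''}=G_x$. Choose $x''$ for one $x$ in each orbit and extend equivariantly.
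\end{proof}

\begin{lemma}[Smooth maps]\label{lem:smooth}
Let $F:(V,0)\to(V,0)$ be smooth and equivariant. Assume that $T^MF$ has an isolated complex zero at $0$, and that $X=X(T^MF)$ satisfies $|X|+|G|\le M$. Then there is $\delta>0$ with the following property. If $F'$ is smooth, equivariant and $\delta$-close to $F$ in $C^M$ on the real ball $B_\delta$ of radius $\delta$, then $F'^{-1}(0)\cap B_\delta\preceq X$.
\end{lemma}
\begin{proof}
Let $Y\subseteq F'^{-1}(0)\cap B_\delta$ be invariant with $|Y|\le|X|+|G|$. Interpolate $F'$ by (P5) at the points of $Y$, completed to $M+1$ nodes by copies of $0$. Average the interpolant over $G$. The result is an equivariant polynomial map vanishing on $Y$. By the formula in (P5), it tends to $T^MF$ as $\delta\to0$, uniformly in $F'$ and $Y$. For small $\delta$, Lemma~\ref{lem:semi} gives $Y\preceq X$.

If $F'$ had more than $|X|$ zeros in $B_\delta$, adding one orbit at a time would produce such a $Y$ with $|Y|>|X|$. This is impossible, so we may take $Y$ to be the whole zero set.
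\end{proof}

\begin{lemma}[Lyapunov--Schmidt reduction]\label{lem:LS}
Let $F=(F_1,F_2)$ be an equivariant holomorphic germ on an orthogonal sum $V_\CC\oplus V'_\CC$, with $F(0)=0$ and $D_wF_2(0)$ invertible. Let $w(v)$ solve $F_2(v,w)=0$, and put $\widehat F(v)=F_1(v,w(v))$. If one of $F,\widehat F$ has an isolated zero, so does the other, and $X(\widehat F)\cong X(F)$. If $F$ is a gradient, so is $\widehat F$.
\end{lemma}
\begin{proof}
The map $w$ is equivariant by uniqueness. On $V_\CC^H\oplus V_\CC'^H$, the pair $(v,F_2)$ is a system of local coordinates. Thus $\mu_H(F)=\mu_H(\widehat F)$, and \eqref{eq:marks} applies. If $F=\nabla P$, then $\widehat F$ is the gradient of $P(v,w(v))$.
\end{proof}

\subsection{Colorings and codimension}
Fix a finite $G$-set $\Omega$ with $n$ elements.

\begin{definition}
An equivariant holomorphic germ $F$ with $F(0)=0$ is \emph{$k$-colorable} (over $\Omega$) if its zero is isolated and $X(F)\preceq[k]^\Omega$.
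\end{definition}

\begin{lemma}\label{lem:power}
Let $F$ be an equivariant polynomial map of $\CC^\Omega$ with $F(0)=0$. If its homogeneous part of highest degree is $ax^{\circ j}$, where $a\ne0$ and $1\le j\le k$, then $F$ is $k$-colorable.
\end{lemma}
\begin{proof}
The zeros of $a(x^{\circ j}-\epsilon^j\one)$ are simple. They are the vectors whose coordinates are $\epsilon$ times $j$th roots of unity. Hence $X(ax^{\circ j})\cong[j]^\Omega\preceq[k]^\Omega$. The maps $\tau^jF(x/\tau)$ have the same multiplicities $\mu_H$ as $F$, and they tend to $ax^{\circ j}$ as $\tau\to0$. Apply Lemma~\ref{lem:semi}.
\end{proof}

Let $M\ge k^n+|G|$. Let $\cE$ be either the space of equivariant polynomial maps of $V\ne0$ that have degree at most $M$ and vanish at $0$, or its subspace of gradients. We denote by $\cB_k\subseteq\cE_\CC$ the set of maps that are not $k$-colorable.

The ideal of the components of $F$ determines every $\mu_H(F)$, by restriction to $V_\CC^H$. For a $k$-colorable germ it has colength at most $k^n$. By (P2), a holomorphic germ is therefore $k$-colorable if and only if its Taylor polynomial of degree $M$ is.

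\begin{thm}\label{thm:codim}
The set $\cB_k$ is an algebraic cone. If $V$ is a subrepresentation of $\RR^\Omega$, then $\codim\cB_k\ge k$.
\end{thm}
\begin{proof}
By \eqref{eq:marks} and (P1), the complement of $\cB_k$ is the union, over the finitely many invariant subsets $X\subseteq[k]^\Omega$, of the sets
\[
\{F\in\cE_\CC\mid\mu_H(F)=|X^H|\text{ for all }H\le G\}.
\]
It is constructible by (P2), and open in the Euclidean topology by Lemma~\ref{lem:semi}. Thus $\cB_k$ is algebraic. It is invariant under multiplication by nonzero scalars. Every irreducible component $Z$ of $\cB_k$ is therefore a cone, and contains $0$.

Now write $\RR^\Omega=V\oplus V^\perp$, and let $x^\perp$ be the component of $x$ in $V_\CC^\perp$. For small $a\in\CC^k$, consider the equivariant gradient map
\begin{equation}\label{eq:model}
F_a(x)=x^\perp+a_1x+a_2x^{\circ2}+\dots+a_kx^{\circ k},\qquad x\in\CC^\Omega.
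\end{equation}
Its reduction $\widehat F_a$ to $V_\CC$ depends holomorphically on $a$, and $\widehat F_0=0$.

Let $a\ne0$. If $a_j\ne0$ for some $j\ge2$, then $F_a$ is $k$-colorable by Lemma~\ref{lem:power}. Otherwise $F_a$ is an invertible linear map, and $X(F_a)$ is a single point. In both cases $\widehat F_a$ is $k$-colorable, by Lemma~\ref{lem:LS}. The holomorphic map $\Psi(a)=T^M\widehat F_a$ therefore satisfies
\[
\Psi(0)=0,\qquad\Psi^{-1}(Z)=\{0\}.
\]
Intersect the graph of $\Psi$ with $\CC^k\times Z$ inside $\CC^k\times\cE_\CC$. The dimension inequality for analytic sets gives $0=\dim_0\Psi^{-1}(Z)\ge k-\codim Z$.
\end{proof}

Under the same hypothesis, the real algebraic set $\cB_k\cap\cE$ has real codimension at least $k$.

\section{The symmetric tangency set}\label{sec:tan}

\subsection{Arbitrary representations}
Let $A$ be the Hessian of $f$ at $0$. Along a tangency arc $\gamma$ we have $\nabla f(\gamma(t))=\eta(t)\gamma(t)$, with $\eta$ continuous for $t>0$. Hence $(A-\eta)\gamma=o(\|\gamma\|)$. It follows that $\eta(t)$ tends to an eigenvalue $\lambda$ of $A$ as $t\to0$. The distance from $\gamma$ to the eigenspace $E_\lambda$ is then $o(\|\gamma\|)$, and we say that $\gamma$ is \emph{tangent} to $E_\lambda$.

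\begin{thm}\label{thm:all}
Let $(V,G)$ be any representation of a finite group. For generic $f\in C^\infty_G$, the Hessian eigenspaces are irreducible, and there is $\delta>0$ such that
\[
\{x\in B_\delta\mid\nabla f(x)=\eta x\}\preceq2^\Omega
\]
whenever $\lambda$ is an eigenvalue, $|\eta-\lambda|<\delta$, and $\Omega\subset E_\lambda$ is a nonzero orbit. In particular, near $0$, the isotropy group of each point of an arc tangent to $E_\lambda$ is the stabilizer of a subset of $\Omega$.
\end{thm}
\begin{proof}
Let $V$ be a sum of $r$ irreducible representations. An invariant symmetric operator $A$ has at most $r$ distinct eigenvalues, with equality exactly when its eigenspaces are irreducible. Equality occurs for some $A$, and it means that $I,A,\dots,A^{r-1}$ are linearly independent. It is therefore generic.

Let $M=2^{|G|}+|G|$. Call $P\in J^{M+1}$ \emph{bad} if its Hessian has irreducible eigenspaces and, for some $\lambda$ and $\Omega$ as in the statement, $\nabla P-\lambda I$ is not $2$-colorable over $\Omega$. There are finitely many orbits up to isomorphism. By the first assertion of Theorem~\ref{thm:codim}, the bad set is semialgebraic.

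Fix the Hessian $A$, and fix $\lambda$ and $\Omega$. As $E=E_\lambda$ is irreducible, a multiple of $v\mapsto(\langle v,\omega\rangle)_{\omega\in\Omega}$ embeds $E$ isometrically in $\RR^\Omega$. Let $\widehat F$ be the reduction to $E$ of $x^\perp+x^{\circ2}$. It is a real gradient germ with zero linear part, and it is $2$-colorable by Lemmas~\ref{lem:LS} and~\ref{lem:power}. Let $x_E$ be the component of $x\in V$ in $E$. By Lemma~\ref{lem:LS} again, the gradient germ
\[
x\longmapsto(A-\lambda I)x+\widehat F(x_E)
\]
on $V$ is $2$-colorable. Hence, among the polynomials with Hessian $A$, those that are bad for $(\lambda,\Omega)$ form a proper algebraic subset.

By Fubini's theorem the bad set is null. Being semialgebraic, it lies in a proper algebraic subset of $J^{M+1}$. Outside that subset, apply Lemma~\ref{lem:smooth} with $F=\nabla f-\lambda I$ and $F'=\nabla f-\eta I$.
\end{proof}

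\subsection{Families and adjacent critical points}
Let $\Lambda\subset\RR^p$ be a closed ball centered at $0$. A \emph{family} is a smooth function $(x,a)\mapsto f_a(x)$ on $V\times\Lambda$ such that each $f_a$ is invariant and critical at $0$. Families carry the $C^\infty$ topology.

\begin{thm}\label{thm:fam}
Let $V$ be a subrepresentation of $\RR^\Omega$. For each family in an open and dense set, there is $\delta>0$ such that, for all $a\in\Lambda$,
\begin{enumerate}[leftmargin=*]
\item $\Sigma(f_a)\cap B_\delta\preceq[p+1]^\Omega$;
\item the isotropy group of each point of $\tanset(f_a)\cap B_\delta$ is the stabilizer of a $(p+2)$-coloring of $\Omega$.
\end{enumerate}
Assertion (1) also holds for the zeros of an open and dense set of $p$-parameter families of equivariant vector fields vanishing at $0$.
\end{thm}
\begin{proof}
Take $M=(p+2)^{|\Omega|}+|G|$ and put $\psi(a)=T^M\nabla f_a\in\cE$. We require that
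\begin{equation}\label{eq:avoid}
\psi(a)\notin\cB_{p+1},\qquad\psi(a)-\eta I\notin\cB_{p+2}\qquad(a\in\Lambda,\ \eta\in\RR).
\end{equation}
The second condition is automatic unless $\eta$ is a Hessian eigenvalue. Since $\Lambda$ is compact and the sets $\cB_k$ are closed, \eqref{eq:avoid} is an open condition.

Consider the elements $h\in\cE$ for which $\psi+h$ violates \eqref{eq:avoid}. They lie in smooth images of
\[
(\cB_{p+1}\cap\cE)\times\Lambda\qquad\text{and}\qquad(\cB_{p+2}\cap\cE)\times\Lambda\times\RR.
\]
By Theorem~\ref{thm:codim}, both sets have dimension less than $\dim\cE$, so their images are null. Thus \eqref{eq:avoid} can be achieved by adding one arbitrarily small invariant polynomial to every $f_a$.

Lemma~\ref{lem:smooth} now gives (1) locally in $a$, and compactness gives a uniform $\delta$. A tangency point in the unit ball is a zero of $\nabla f_a-\eta I$ with $|\eta|\le R$, where $R$ bounds the Hessians on that ball. The same argument over $\Lambda\times[-R,R]$ gives (2). For vector fields, use the other choice of $\cE$.
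\end{proof}

\begin{exam}[Sharpness]
Take $(\RR^n,S_n)$, let $1\le p<n$, and put $s=\sum_ix_i$. Consider the family
\[
f_a(x)=\frac{s^2}{2}+\sum_{j=1}^p\frac{a_j}{j+1}\sum_{i=1}^nx_i^{j+1}.
\]
We show that \emph{every} nearby family needs $p+1$ colors in (1).

For any family, let $D_j$ be the divided difference of the values $\partial_1f_a,\dots,\partial_{j+1}f_a$ at the nodes $x_1,\dots,x_{j+1}$. If $\sigma_j$ interchanges $x_j$ and $x_{j+1}$, equivariance gives
\[
D_j=\frac{D_{j-1}-D_{j-1}\circ\sigma_j}{x_j-x_{j+1}}.
\]
So $D_j$ is smooth and depends continuously on the family. Let $W=\{x_{p+1}=\dots=x_n\}$. A point of $W$ with $x_1,\dots,x_{p+1}$ distinct is critical exactly when $D_0=\dots=D_p=0$.

For the displayed family, the linear parts of $D_0,\dots,D_p$ at $(x,a)=(0,0)$ are $s,a_1,\dots,a_p$. Together with the differences $x_i-x_{p+1}$, $i\le p$, these functions are therefore coordinates on a neighborhood of the origin in $W\times\RR^p$. The same is true for nearby families.

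For a nearby family, the inverse function theorem gives a small $a^*$ such that $D_1,\dots,D_p$ vanish at $(0,a^*)$. Also $D_0(0,a^*)=0$, because $0$ is critical. Varying the differences while keeping all $D_j=0$, we obtain critical points with $p+1$ distinct coordinates accumulating at $(0,a^*)$. Their isotropy group has $p+1$ orbits on $[n]$, so it is not the stabilizer of a $p$-coloring.
\end{exam}

\subsection{Tangency sets of permutation representations}
Theorem~\ref{thm:all} labels the tangency points separately for each value of $\eta$. For $G\le S_n$ acting on $V=\RR^n$, $n\ge3$, we now label all arcs at once. To do so we fix the radius in place of $\eta$.

Put $m_{ij}=x_i\partial_jf-x_j\partial_if$. Let $\Phi_f$ be the vector formed by the $m_{ij}$ and the $n\times n$ minors of the Jacobian matrix of $(q,(m_{ij}))$. A tangency point $x$ is \emph{simple} if $\Phi_f(x)\ne0$. When $\nabla f(x)=\eta x$ and $q(x)\ne0$, the kernel of this Jacobian matrix is
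\[
\{u\mid\langle u,x\rangle=0,\ (\nabla^2f(x)-\eta I)u\text{ is a multiple of }x\}.
\]
In that case $x$ is simple exactly when it is a nondegenerate critical point of $f$ on its level set of $q$. For a polynomial $P$, the complex zero set of the $m_{ij}$ is denoted by $\tanset_\CC(P)$.

Our models are the cubics
\[
g_L(x)=\tfrac12\langle Lx,x\rangle+\tfrac13\sum_ix_i^3,\qquad g=g_{L_0},\quad L_0=\one\one^\top-nI.
\]
Up to a multiple of $q$, the function $g$ is the polynomial $h_n$ used in \cite{A}. As above, $s=\sum_ix_i$. For $\emptyset\ne S\subsetneq[n]$ we put
\[
u_S=\one_S-\tfrac{|S|}n\one,\qquad\Pi_S=\operatorname{span}\{\one_S,\one\}.
\]

\begin{lemma}\label{lem:g}
There is a closed ball $\overline B\subset\CC^n$ about $0$ in which every nonzero point of $\tanset_\CC(g)$ is simple and has $q\ne0$. For small $\epsilon>0$, the $S_n$-set $\tanset_\CC(g)\cap\overline B\cap\{q=\epsilon\}$ is isomorphic to $2^{[n]}$.
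\end{lemma}
\begin{proof}
With $\theta=\eta+n$, the equation $\nabla g=\eta x$ reads $x_i^2-\theta x_i+s=0$ for all $i$. Moreover,
\[
\nabla^2g(x)-\eta I=\one\one^\top+\diag(2x_i-\theta).
\]
A nonzero solution is either $a\one$, with $\theta=a+n$, or $a\one_S+b\one_{S^c}$, with
\[
a\ne b,\qquad\theta=a+b,\qquad ab=|S|a+(n-|S|)b.
\]
Thus $\tanset_\CC(g)$ consists of the line $\CC\one$ and one conic for each pair $\{S,S^c\}$. The conic is real, and is smooth at $0$ with tangent $u_S=-u_{S^c}$. On each of these curves $q$ vanishes to order exactly $2$ at $0$.

On the line, the displayed operator acts on $\one^\perp$ as $a-n\ne0$. On a conic, it preserves $\Pi_S$ and $\Pi_S^\perp$, and its eigenvalues on $\Pi_S^\perp$ are among $\pm(a-b)\ne0$. The remaining direction tangent to the level set of $q$ is the line in $\Pi_S$ orthogonal to $x$. As $x\to0$, this line tends to $\CC\one$ and the operator tends to $\one\one^\top$. So the Hessian form is nonzero on this line too, and all small nonzero tangency points are simple.

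The fiber $q=\epsilon$ has two points on each curve. They are real, and their directions are close to $\pm\one$ or $\pm u_S$. The map $x\mapsto\{i\mid x_i>0\}$ is the required bijection.
\end{proof}

\begin{thm}[Labelling of tangency arcs]\label{thm:perm}
There is $N$, depending only on $n$, such that the following holds for every $G\le S_n$. If $f\in C_G^\infty$ and $T^Nf$ lies outside a proper algebraic subset of $J^N$, then the germ of $\tanset(f)$ is a union of finitely many arcs meeting only at $0$. Each arc is parameterized by the radius and has constant isotropy away from $0$. The $G$-set $\Arc(f)$ of these arcs is isomorphic to $\Arc(T^Nf)$, and
\[
\Arc(f)\preceq2^{[n]}.
\]
\end{thm}
\begin{proof}
By Lemma~\ref{lem:g} and the Nullstellensatz, the ideal $(\Phi_g)$ has finite colength $l$. Put $N=l+3$. By (P2), the set $\cU_0$ of all $P\in J^N_\CC$ for which $(\Phi_P)$ has colength at most $l$ is Zariski open. It contains $g$.

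\emph{Step 1: the complex fiber.} Let $P\in\cU_0$. All nonzero points of $\tanset_\CC(P)$ near $0$ are simple. At such a point the differentials $dm_{ij}$ have rank at least $n-1$, while the local dimension is at least $1$ by (P4). So the $m_{ij}$ define a smooth reduced curve there, on which $q$ is a local coordinate. It follows that the germ of $\tanset_\CC(P)$ at $0$ is a curve, and that $q$ makes it a finite branched covering of a small disc. Let $\cA(P)$ be the fiber over a small $\epsilon\ne0$, regarded as a $G$-set.

For $H\le G$, let $e_H(P)$ be the colength of the ideal on $V_\CC^H$ generated by $q$ and the tangency equations of $P|_{V^H}$. The gradient of $P$ maps $V_\CC^H$ into itself, so
\[
\tanset_\CC(P)\cap V^H_\CC=\tanset_\CC(P|_{V^H}).
\]
A nondegenerate critical point on $\{q=\epsilon\}$ that lies in $V_\CC^H$ remains nondegenerate after restriction, because the Hessian commutes with $H$. By (P4),
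\[
|\cA(P)^H|=e_H(P).
\]
Let $\cU\subseteq\cU_0$ be the set on which every $e_H$ takes its least value. By (P2), it is a finite intersection of nonempty Zariski open subsets of $J_\CC^N$, hence Zariski open and dense. By (P1), the isomorphism class of $\cA(P)$ is the same for all $P\in\cU$.

\emph{Step 2: comparison with the model.} Take $\overline B$ as in Lemma~\ref{lem:g}. Choose $\epsilon_0>0$ small enough for that lemma, and such that $|q|>2\epsilon_0$ on $\tanset_\CC(g)\cap\partial B$. Choose $P'\in\cU$ so close to $g$ that this inequality holds on $\tanset_\CC(P')\cap\partial B$. Then
\[
q:\tanset_\CC(P')\cap B\cap\{|q|<2\epsilon_0\}\longrightarrow\{|\epsilon|<2\epsilon_0\}
\]
is proper. Its fibers are compact analytic subsets of a ball, hence finite. By (P4) its source has pure dimension $1$, so it is a finite branched covering. The complement of the branch values is connected, so all fibers over it are isomorphic $G$-sets.

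The points of the fiber of $g$ over $\epsilon_0$ are nondegenerate critical points. If $P'$ is close enough to $g$, the implicit function theorem and compactness identify this fiber equivariantly with the fiber of $P'$ over any $\epsilon$ near $\epsilon_0$. So every unbranched fiber is isomorphic to $2^{[n]}$. The fiber over a very small $\epsilon$ contains $\cA(P')$. With Step~1, we obtain
\[
\cA(P)\preceq2^{[n]}\qquad\text{for all }P\in\cU.
\]

\emph{Step 3: real smooth functions.} The real points of $J^N_\CC\setminus\cU$ form a proper algebraic subset of $J^N$. Assume that $P=T^Nf\in\cU$, and put $f_t=P+t(f-P)$ for $0\le t\le1$. Since $\fm^l\subseteq(\Phi_P)$, we have $\|\Phi_P(x)\|\ge C\|x\|^l$ near $0$ for some $C>0$. On the other hand, $\Phi_{f_t}-\Phi_P=O(\|x\|^N)$ uniformly in $t$. So for small $\delta$, all real tangency points of all $f_t$ with $0<\|x\|\le\delta$ are simple.

The map
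\[
\{(x,t)\mid x\in\tanset(f_t),\ 0<\|x\|\le\delta\}\longrightarrow(0,\delta]\times[0,1],\qquad(x,t)\longmapsto(\|x\|,t),
\]
is therefore a proper local homeomorphism. As the base is contractible, it is a trivial finite covering, and $G$ acts on it by deck transformations. This gives the arcs, their constant isotropy, and the isomorphism $\Arc(f)\cong\Arc(P)$. Finally, $\Arc(P)$ is the set of real points of the fiber $\cA(P)$ over a small positive $\epsilon$.
\end{proof}

\subsection{The groups attaining the bound}

\begin{thm}\label{thm:extremal}
Let $G\le S_n$, $n\ge3$.
\begin{enumerate}[leftmargin=*]
\item If $G$ is $2$-homogeneous, then $\Arc(f)\cong2^{[n]}$ for a nonempty open set of germs. The admissible groups are exactly the stabilizers of subsets of $[n]$.
\item Otherwise, a generic germ has fewer than $2^n$ arcs.
\end{enumerate}
\end{thm}

The first part combines Theorem~\ref{thm:perm} with a blowing-up argument of a kind familiar from \cite{FR1,FR2,AF}. For the second, we pass from the germ to a projective curve.

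\begin{proof}
(1) The group is transitive, and the Hessian of an invariant germ has the form $\alpha I+\beta\one\one^\top$. The function $\frac13\sum x_i^3$ has $2^n-2$ critical points on the unit sphere of $\one^\perp$, namely the points $u_S/\|u_S\|$. If $a\ne b$ are the two coordinate values of such a point, the Hessian on the tangent space $\Pi_S^\perp$ has its eigenvalues among $\pm(a-b)$. These critical points are therefore nondegenerate.

Let $T^3f$ be close to $g$. Then $\beta\ne0$, and the cubic part $f_3$ has $2^n-2$ nondegenerate critical points on that sphere. Substitute $x=r(u+rw\one)$ and $\eta=\alpha+r\theta$, where $u\in\one^\perp$ is a unit vector. We obtain the smooth map
\[
r^{-2}(\nabla f(x)-\eta x)=n\beta w\one+\nabla f_3(u)-\theta u+O(r).
\]
Each of the critical points gives a simple zero in $(u,w,\theta)$ at $r=0$. By the implicit function theorem, they yield $2^n-2$ arcs with distinct initial directions. The line $V^G=\RR\one$ gives two more. For generic such $f$, the injection of Theorem~\ref{thm:perm} is thus a bijection, and every set stabilizer is admissible. The converse holds by the same theorem.

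(2) Let $L_1$ be the Laplacian matrix of the graph whose edges form one orbit of pairs. This graph is neither empty nor complete. For small $\tau\ne0$, the invariant symmetric matrix $L=L_0+\tau L_1$ has kernel $\RR\one$ and is not scalar on $\one^\perp$. Also $g_L\in\cU_0$.

The multiplicity of a branch of $\tanset_\CC(g_L)$ at $0$ is the order of vanishing of $x$ along it. We claim that
\begin{equation}\label{eq:claim}
\text{the multiplicities of these branches sum to less than }2^{n-1}.
\end{equation}
Grant the claim. By (P4), the ideal $(m_{ij},\ell)$ of $g_L$ has colength less than $2^{n-1}$ for a general linear form $\ell$. By (P2), the same holds for generic $P\in J^N$. Then $\tanset_\CC(P)$ has fewer than $2^{n-1}$ branches. Each branch contains at most two real arcs, and (2) follows.

To prove \eqref{eq:claim}, let $C\subset\PP^{n+1}$ be defined, in coordinates $(x:\eta:z)$, by
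\begin{equation}\label{eq:curve}
zLx+x^{\circ2}=\eta x.
\end{equation}
The hyperplane $z=0$ meets $C$ in the $2^n$ points $(\one_S:1:0)$, $S\subseteq[n]$. The derivative of \eqref{eq:curve} in $x$ is invertible at each of them, so there $C$ is a smooth curve transverse to the hyperplane. Every component of $C$ has positive dimension and so meets the hyperplane. Hence $C$ is a curve of degree $2^n$.

Remove the two lines $x=0$ and $x=\eta\one$, which correspond to $S=\emptyset$ and $S=[n]$. Let $\widetilde C$ be the normalization of the union of the remaining components. The linear form $s$ does not vanish at the points of $\widetilde C$ with $z=0$. It therefore has exactly $2^n-2$ zeros on $\widetilde C$, counted with multiplicity, and at least one on each component.

Work in the chart $z=1$. Along a branch of $\tanset_\CC(g_L)$ at $0$, the multiplier $\eta$ is bounded. Each branch other than $\CC\one$ thus determines a point $y\in\widetilde C$ with $x(y)=0$, and distinct branches give distinct points. The multiplicity of the branch is $\nu_y=\ord_yx$. The leading coefficient $v_y$ of $x$ at $y$ satisfies $Lv_y=\eta(y)v_y$.

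We have $\eta(y)\ne0$. Indeed, put $u=x-\frac sn\one$. Projecting \eqref{eq:curve} to $\one^\perp$ gives
\[
\big(L+(\tfrac{2s}n-\eta)I\big)u=O(\|u\|^2).
\]
Since $L$ is invertible on $\one^\perp$, every solution near $(x,\eta)=(0,0)$ has $u=0$, that is, $x\in\CC\one$.

Summing the coordinates of \eqref{eq:curve} gives $q(x)=\eta s$. Hence $\ord_ys\ge2\nu_y$. Suppose that \eqref{eq:claim} fails, so that $\sum_y\nu_y\ge2^{n-1}-1$. Comparing with the number of zeros of $s$, we find that the points $y$ are all the zeros of $s$ on $\widetilde C$, and that
\begin{equation}\label{eq:order}
\ord_ys=2\nu_y.
\end{equation}

Since $L\one=0$, the involution $\iota(x:\eta:z)=(x-\eta\one:-\eta:z)$ preserves \eqref{eq:curve}. It interchanges the two lines, so it acts on $\widetilde C$. It fixes $u$ and interchanges $s$ with $s'=s-n\eta$. Consider the $\iota$-invariant matrix of meromorphic functions
\[
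R=\frac{uu^\top}{ss'}.
\]
At a zero $y$ of $s$ we have $s'(y)=-n\eta(y)\ne0$ and $\ord_yu\ge\nu_y$. By \eqref{eq:order}, $R$ has no pole at $y$. Applying $\iota$, it has no pole at a zero of $s'$ either. So $R$ is constant on each component of the compact curve $\widetilde C$.

Let $\emptyset\ne S\subsetneq[n]$. At $(\one_S:1:0)$, the value of $R$ is a nonzero multiple of $u_Su_S^\top$. Hence $u\in\CC u_S$ on the whole component through this point. That component contains a zero $y$ of $s$. By \eqref{eq:order}, $x$ and $u$ have the same leading coefficient at $y$. Thus $v_y$ is a multiple of $u_S$, and $u_S$ is an eigenvector of $L$.

In particular, $u_{\{1\}},\dots,u_{\{n\}}$ are eigenvectors of the symmetric matrix $L$. No two of them are orthogonal, so they share one eigenvalue. They span $\one^\perp$, so $L$ is scalar on $\one^\perp$. This contradicts the choice of $L$ and proves \eqref{eq:claim}.
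\end{proof}

\end{document}
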